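# Shortest selective confidence intervals for the proportion of variance explained in principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal component analysis (PCA) is usually summarized by the proportion of variance explained (PVE) by each component. Perry, Panigrahi, Bien and Witten defined a population PVE and gave a confidence interval for it, valid conditional on the sample singular vectors and on a data-driven choice of components. Their interval relies on data thinning, is conservative, and has no guarantee on its width.

We construct an interval with the same finite-sample coverage guarantee. For a well-separated component, its width is asymptotically the smallest that any valid interval can have, constant included. The mean matrix may have any rank. We also determine how much thinning is needed. Without thinning, no informative lower confidence bound exists. In a strong factor model with $p$ features, a thinning constant $c$ costs nothing in width, to first order, exactly when $c\gg p^{-1/4}$.

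*Keywords:* Selective Inference, Principal Component Analysis, Data Thinning, Data Carving, Efficiency

## 1 Introduction

PCA replaces a noisy $n\times p$ matrix $X$ by a few pairs of singular vectors, which are then plotted, clustered, or used as predictors. It is natural to ask how much of the mean matrix $\Theta$ such a pair $(u,v)$ captures. Perry et al. (2024) measure this by the population PVE, $(u^\top\Theta v)^2/\|\Theta\|_F^2$. (We refer throughout to the revised version of their paper, which uses this denominator.) They ask for coverage conditional on $(u,v)$ and on the event that a selection rule, such as the elbow rule, retained the component.

Their selective coverage theorem achieves this by thinning $X$ into independent matrices $X^{(1)}$ and $X^{(2)}$ (Rasines and Young, 2023). The first supplies the singular vectors and an interval for the numerator, through the pivot of Choi et al. (2017). The second supplies an interval for the denominator. This has three costs:

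1. The singular vectors are computed from data with added noise.
2. Each of the two intervals ignores one of the two matrices.
3. The error level is split in two, and the widths add.

They leave open how to choose the amount of thinning and the split of the level. We show that all three costs can be removed to first order. Our contributions are the following.

1. We give an interval with the same conditional coverage for every $\Theta$, selection rule and amount of thinning, together with a finite-sample bound on its width (Theorem 3.2).
2. For a well-separated component, we find its asymptotic width (Theorem 3.4) and prove that no valid interval is shorter (Theorem 3.5).
3. We show that some thinning is necessary (Proposition 2.2), and we locate the threshold above which it is free (Corollary 5.2).

In the example of Section 5, the interval of Perry et al. is asymptotically about four times as wide as ours under their recommended tuning. The ratio diverges as the thinning vanishes.

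Reusing the information left over after selection is called data carving (Fithian et al., 2017; Tian and Taylor, 2018); see Neufeld et al. (2026) for a review. For a linear target, conditioning removes the nuisance parameters. This gives exact pivots (Panigrahi et al., 2024) and intervals shorter than those from splitting (Kivaranovic and Leeb, 2020). Green and Taylor (2025) apply carving to peaks of random fields. The PVE involves a high-dimensional norm, and so falls outside these results. For norms, Yang et al. (2016) condition on a ray from the origin and obtain a one-sided bound. We use rays from the *negative of the mean*, along which the score is the usual unbiased estimating function for the squared norm.

We also borrow four classical devices: conditioning on a group orbit (Liu and Sabatti, 2000), a preliminary confidence set for nuisance parameters (Berger and Boos, 1994), mixture alternatives for quadratic functionals (see Ingster and Suslina, 2003), and the length identity of Pratt (1961).

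Section 2 derives the conditional law and an exact pivot. Section 3 develops tests, intervals and point estimates, and states the optimality results. Section 4 treats computation, and Section 5 compares the two intervals. Section 6 is a discussion. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The model and the thinning step

We observe $X=\Theta+E\in\mathbb R^{n\times p}$ with $n\ge p\ge2$. The matrix $\Theta$ is arbitrary, and $E$ has independent $N(0,\sigma^2)$ entries. As in Perry et al., $\sigma$ is known, and we rescale so that $\sigma=1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $z_q$ for the upper $q$-quantile of $N(0,1)$.

Fix $c>0$ and an independent copy $E'$ of $E$. The matrices $X^{(1)}=X+cE'$ and $X^{(2)}=X-E'/c$ are independent, with mean $\Theta$ and entrywise variances $\tau^2=1+c^2$ and $\kappa^2=1+c^{-2}$. Moreover,
$$X=X^{(1)}/\tau^2+X^{(2)}/\kappa^2,\qquad E'=(X^{(1)}-X^{(2)})/(\tau\kappa),\qquad c=\tau/\kappa. \tag{2.1}$$
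Let $s_1>\dots>s_p$ be the singular values of $X^{(1)}$, and let $u,v$ be its $k$th singular vectors. A measurable rule $r$ selects component $k$ when $r(s_1,\dots,s_p)\ge k$. We assume that this event has positive probability.

### 2.2 The population PVE

Let $U_\perp,V_\perp$ be orthonormal bases of $u^\perp,v^\perp$. Split any $n\times p$ matrix $A$ into the orthogonal blocks
$$A_0=u^\top Av,\qquad A_T=(U_\perp^\top Av,\ V_\perp^\top A^\top u),\qquad A_N=U_\perp^\top AV_\perp,$$
of dimensions $1$, $m=n+p-2$ and $d=(n-1)(p-1)$. Put
$$\theta=(\delta,a,b)=(\Theta_0,\|\Theta_T\|^2,\|\Theta_N\|^2),\qquad S=\|\Theta\|^2=\delta^2+a+b.$$
The estimand in the coverage theorem of Perry et al. is
$$\rho=\rho(\theta)=\frac{\delta^2}{\delta^2+a+b},$$
with $\rho(0)=0$.

Note that $X^{(1)}_T=0$. We write $s=X^{(1)}_0=s_k$, $Y=X^{(1)}_N$ and $R=\|X_N\|$. The singular values of $Y$ are $y_1\ge\dots\ge y_{p-1}$, and we set $y_0=\infty$ and $y_p=0$.

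### 2.3 Deriving the conditional law and a pivot

We first restate the density of Choi et al. (2017) without conditioning on the other singular pairs. Define
$$w(s,Y)=s^{n-p}\prod_{j=1}^{p-1}|s^2-y_j^2|\cdot\mathbb I\{y_{k-1}>s>y_k,\ r(y_1,\dots,y_{k-1},s,y_k,\dots,y_{p-1})\ge k\}.$$

**Proposition 2.1 (The conditional law).** *Given $(u,v)$ and the selection event, $X^{(2)}$ keeps its law and is independent of $(s,Y)$, which has density proportional to*
$$\exp\Big\{-\frac{(s-\delta)^2+\|Y-\Theta_N\|^2}{2\tau^2}\Big\}\,w(s,Y).$$
*Equivalently, the density of $(X_0,E'_0,X_N,E'_N,X_T^{(2)})$ is proportional to $w(X_0+cE_0',X_N+cE_N')$ times the product Gaussian density it would have for nonrandom $(u,v)$.*

Call this law $\mathsf P_\Theta^{u,v}$. An interval $I\subset[0,1]$ computed from $(X^{(1)},X^{(2)})$ is **valid** if
$$\mathsf P_\Theta^{u,v}(\rho\in I)\ge1-\alpha\quad\text{for all }\Theta,u,v.$$
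This is the guarantee of Perry et al., with $\alpha=\alpha_1+\alpha_2$. It cannot usefully be met without thinning.

**Proposition 2.2 (Thinning is necessary).** *Suppose that $c=0$, so that only $X^{(1)}=X$ is available. Every valid interval has lower endpoint $0$ with $\mathsf P_\Theta^{u,v}$-probability at least $1-\alpha$, for all $\Theta,u,v$.*

For $c>0$, we need to know how $w$ varies near the observed data. Define
$$G=\frac{n-p}{s}+\sum_j\frac{2s}{s^2-y_j^2},\qquad H=\frac{n-p}{s^2}+\sum_j\Big\{\frac1{(s-y_j)^2}+\frac1{(s+y_j)^2}\Big\},$$
$$\Gamma=-2Y(s^2I-Y^\top Y)^{-1},\qquad g=\min\{s,\ \min_j|s-y_j|\}.$$
A **margin** is a function $D\in[0,g/2]$ of $(s_1,\dots,s_p)$ such that $r\ge k$ at every vector of singular values within distance $D$ of the observed one. We set $D=0$ when $k$ is not selected. The choice $D\equiv0$ is always allowed, and Section 4 gives better choices. Put
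$$\mathcal E(\ell)=(\sqrt H\,\ell^2+H\ell^3)/g\quad\text{for }\ell\le D,\qquad\mathcal E(\ell)=\infty\quad\text{for }\ell>D.$$

**Lemma 2.3 (Variation of the weight).** *Suppose that $w(s,Y)>0$, and let $\Lambda(h,\Delta)=\log\{w(s+h,Y+\Delta)/w(s,Y)\}-hG$.*

*(i) For all $h$ and $\Delta$, we have $\Lambda(h,\Delta)\le\|\Gamma\|\|\Delta\|$.*

*(ii) If $|h|+\sqrt2\|\Delta\|\le\ell\le D$, then $|\Lambda(h,\Delta)-\langle\Gamma,\Delta\rangle+Hh^2/2|\le\mathcal E(\ell)$.*

*(iii) We have $\|\Gamma\|^2\le2H$, $\ \|\Gamma\|\le2\|Y\|/(gs)$ and $|G|\le sH$.*

Let $F_{j,\omega}$ be the $\chi^2_j$ distribution function with noncentrality $\omega$. Define
$$\zeta_T(a)=\Phi^{-1}\{F_{m,a/\kappa^2}(\|X_T^{(2)}\|^2/\kappa^2)\},\qquad\zeta_N(b)=\Phi^{-1}\{F_{d,b/\kappa^2}(\|X_N^{(2)}\|^2/\kappa^2)\},$$
$$v_T=v_T(a)=2m\kappa^4+4\kappa^2a,\qquad v_N=2d+4b.$$
The pivot compares the data with points on a curve. Its velocity, which is matched to the gradient of $\rho$, is
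$$\lambda(\theta)=(\lambda_0,\lambda_T,\lambda_N)=\big(-2(a+b)/\delta,\ \sqrt{v_T},\ 1\big)$$
for $\delta\ne0$, and $\lambda(\theta)=(1,0,0)$ for $\delta=0$. With $\epsilon=e^{\lambda_Nt}-1$, the curve is
$$\Psi_t:(X_0,\zeta_T,X_N)\mapsto\big(X_0+\lambda_0t,\ \zeta_T+\lambda_Tt,\ X_N+\epsilon(X_N+\Theta_N)\big). \tag{2.2}$$
If $E_0'$ is also shifted by $x$, then $s$ changes by $h=\lambda_0t+cx$. Set $\eta=E_0'-cG$ and $\xi=\langle X_N-\Theta_N,\Theta_N\rangle/\sqrt b$, with $\xi=0$ if $b=0$. Define
$$\begin{aligned}B_\theta(t,x)={}&-\tfrac12(X_0-G-\delta+\lambda_0t)^2-\tfrac12(\eta+x)^2-\tfrac12(\zeta_T(a)+\lambda_Tt)^2\\&+d\lambda_Nt-\epsilon(R^2-b)-\tfrac12\epsilon^2(R^2+3b),\\ q_\Theta(t,x)={}&B_\theta(t,x)-\epsilon^2\sqrt b\,\xi+\Lambda\big(h,\epsilon(X_N+\Theta_N)\big).\end{aligned}$$

**Theorem 2.4 (An exact pivot).** *Under $\mathsf P_\Theta^{u,v}$, the variable*
$$Q_\Theta=\iint_{t>0}e^{q_\Theta}\,dx\,dt\Big/\iint_{\mathbb R^2}e^{q_\Theta}\,dx\,dt$$
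*is uniform on $(0,1)$.*

## 3 Conducting efficient inference on the PVE

### 3.1 Hypothesis tests

The pivot $Q_\Theta$ depends on the direction of $\Theta_N$. We bound it by statistics that involve only the three numbers $\theta$. Fix $0<\beta<\alpha<1$ and put
$$K=\log(12/\beta)+2(1+H),\qquad\bar\Delta=|\epsilon|(R+\sqrt b),$$
$$L=\epsilon\langle\Gamma,X_N\rangle-Hh^2/2,\qquad\mathrm{err}=|\epsilon|\sqrt b\,\|\Gamma\|+\mathcal E(|h|+\sqrt2\,\bar\Delta).$$
Define the envelopes
$$q^-=B_\theta-K\sqrt b\,\epsilon^2+L-\mathrm{err},\qquad q^+=B_\theta+K\sqrt b\,\epsilon^2+\min\{L+\mathrm{err},\ \|\Gamma\|\bar\Delta\},$$
and the one-sided statistics
$$P_\pm(\theta)=\frac{\iint_{\pm t>0}e^{q^+}\,dx\,dt}{\iint_{\pm t>0}e^{q^+}\,dx\,dt+\iint_{\pm t<0}e^{q^-}\,dx\,dt}.$$
The ratio is read as $1$ if its numerator is infinite.

We **accept** a candidate $\theta\in\mathbb R\times[0,\infty)^2$ if
$$\max\{|X_0^{(2)}-\delta|/\kappa,\ |\zeta_T(a)|,\ |\zeta_N(b)|\}\le z_{\beta/12}, \tag{3.1}$$
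and if, whenever $\min(D,R)\ge2$, it also satisfies
$$|X_0-G-\delta|\le K,\qquad|R^2-d+1-b|\le K(R+\sqrt b)+d/R, \tag{3.2}$$
$$\min\{P_+(\theta),P_-(\theta)\}\ge(\alpha-\beta)/2. \tag{3.3}$$
Conditions (3.1) and (3.2) screen out distant candidates. Condition (3.3) determines the asymptotic width.

**Proposition 3.1 (Selective type 1 error).** *The true $\theta$ is accepted with $\mathsf P_\Theta^{u,v}$-probability at least $1-\alpha$.*

### 3.2 Confidence intervals

Let $\mathrm{CI}$ be the smallest closed interval that contains $\rho(\theta')$ for every accepted $\theta'$. We write $|\mathrm{CI}|$ for its width.

**Theorem 3.2 (Selective coverage and finite-sample width).** *For every $k$, $r$, $c>0$ and margin $D$, the interval $\mathrm{CI}$ is valid. Moreover, there is a constant $C$, depending only on $\beta$, such that if $S\ge C\kappa^2\sqrt{np}$, then*
$$|\mathrm{CI}|\le C\Big\{\kappa\sqrt{\frac{\rho(1-\rho)}S}+\frac{\kappa^2(1+\rho\sqrt{np})}S\Big\}$$
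*with $\mathsf P_\Theta^{u,v}$-probability at least $1-\beta/2$.*

This bound needs no spectral gap, and it holds however unlikely the selection event is. For a well-separated component we can say much more.

### 3.3 Point estimates and optimal width

Define $\hat\rho=\rho(\hat\delta,\hat a,\hat b)$, where
$$\hat\delta=X_0-G-\frac{cH\eta}{1+c^2H},\qquad\hat a=\|X_T^{(2)}\|^2-m\kappa^2,\qquad\hat b=R^2-d-\langle\Gamma,X_N\rangle.$$
The terms in $G$ and $\Gamma$ are score corrections in the manner of Stein (1981). The relevant standard error is
$$\mathrm{se}=\frac{\rho\,\Omega}S,\qquad\Omega^2=\frac{4\nu(a+b)^2}{\delta^2}+v_T+v_N,\qquad\nu=1+\frac H{1+c^2H}. \tag{3.4}$$

We now let $n\to\infty$, and allow $p,k,\Theta,r$ and $c$ to vary with $n$. Unless stated otherwise, probabilities refer to the joint law of $(X,E')$.

**Assumption 3.3.** *The constant $c>0$ is bounded above, and:*

*(i) $D\to\infty$ in probability, and $H=O_P(1)$;*

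*(ii) $|\delta|\to\infty$ in probability;*

*(iii) $S/(\sqrt{np}+\kappa^2\sqrt n)\to\infty$.*

Condition (i) says that the component is separated from its neighbours and is not selected by a near tie. Since $H\le m/g^2$, a gap of order $\sqrt n$ suffices for its second half. Conditions (ii) and (iii) make the numerator and denominator estimable with vanishing relative error. Neither $p/n$ nor the rank of $\Theta$ is restricted.

**Theorem 3.4 (Asymptotic width).** *Under Assumption 3.3, $(\hat\rho-\rho)/\mathrm{se}$ converges in distribution to $N(0,1)$. For fixed $\beta$,*
$$\mathrm{CI}\subset\hat\rho\pm\{z_{(\alpha-\beta)/2}+o_P(1)\}\,\mathrm{se}.$$
*Hence, if $\beta\to0$ slowly enough, the coverage tends to $1-\alpha$ and $|\mathrm{CI}|\le\{2z_{\alpha/2}+o_P(1)\}\,\mathrm{se}$.*

**Theorem 3.5 (No valid interval is shorter).** *Under Assumption 3.3, let $I$ be any sequence of valid intervals.*

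*(a) If $\Pr(|I|\le2z\,\mathrm{se})\to1$ for a constant $z\ge0$, then $z\ge z_{\alpha/2}$.*

*(b) In all cases, $\liminf\mathbb E(|I|/\mathrm{se})\ge z_\alpha$.*

**Remark 3.6.** The lower bound holds at each sequence of means satisfying Assumption 3.3, so it applies even to intervals tailored to that sequence. In (3.4), the large factor $\kappa^4$ multiplies only $m=n+p-2$. These are the $m$ coordinates that conditioning on $(u,v)$ erases from $X^{(1)}$. In the interval of Perry et al., it multiplies $np$.

## 4 Computation of the margin

Both elbow rules studied by Perry et al. maximize linear scores $\langle\psi_j,(s_1^2,\dots,s_p^2)\rangle$. For the derivative rule, the scores are second differences, and $\|\psi_j\|=\sqrt6$.

For the rule of Zhu and Ghodsi (2006), the profile likelihood decreases in the within-group sum of squares. Maximizing it therefore maximizes the between-group sum of squares. The square root of that sum is
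$$\sqrt{\frac{j(p-j)}p}\Big(\frac1j\sum_{i\le j}s_i^2-\frac1{p-j}\sum_{i>j}s_i^2\Big),$$
which is a linear score with $\|\psi_j\|=1$.

**Proposition 4.1.** *For a rule of this form, let $\gamma$ be the best score among outcomes $r\ge k$ minus the best score among outcomes $r<k$, with $\gamma=\infty$ if there are none of the latter. Let $\bar\psi=\max_j\|\psi_j\|$. On the selection event,*
$$D=\tfrac12\min\Big\{g,\ \sqrt{s_1^2+\gamma/(2\bar\psi)}-s_1\Big\}$$
*is a margin.*

After one singular value decomposition, testing a candidate requires only two-dimensional integrals of explicit functions. The interval is then a projection of a three-dimensional set, whatever $n$ and $p$ are.

## 5 Comparison of the intervals and choice of $c$

Let $\mathrm{CI}^{\rm thin}$ be the interval of Perry et al., with fixed levels $\alpha_1$ and $\alpha_2$ for the numerator and denominator.

**Proposition 5.1.** *Under Assumption 3.3, if $S/(\kappa^2\sqrt{np})\to\infty$, then*
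$$|\mathrm{CI}^{\rm thin}|=\frac{2+o_P(1)}S\Big\{2z_{\alpha_1/2}|\delta|\tau\sqrt{1+\tau^2H}+z_{\alpha_2/2}\,\rho\sqrt{2np\kappa^4+4\kappa^2S}\Big\}.$$

As a benchmark, suppose that $(u,v)$ had been fixed in advance, with no selection and no thinning. The estimator $(u^\top Xv)^2/(\|X\|^2-np)$ would have delta-method standard error
$$\mathrm{se}_0=\sqrt{4\rho(1-\rho)S+2\rho^2np}\,\big/S.$$

**Corollary 5.2 (The thinning threshold).** *Suppose that Assumption 3.3 holds and $H=o_P(1)$. All limits below are in probability.*

*(a) If $c^4p\to\infty$, then $\mathrm{se}/\mathrm{se}_0\to1$.*

*(b) If $S/\rho=O_P(np)$, the converse holds too, and $c^4p\to0$ implies $\mathrm{se}/\mathrm{se}_0\to\infty$.*

By Theorem 3.5, the loss in (b) is incurred by every valid interval.

**Example 5.3 (Strong factors).** Let $p\to\infty$, and let $\Theta$ have fixed rank at least $k$, with nonzero squared singular values $np\,\omega_j$ for distinct constants $\omega_j$. Use either elbow rule, and suppose that $\gamma$, evaluated at the singular values of $\Theta$, is at least a positive constant times $np$. For bounded $c$ with $\kappa^2=o(\sqrt{np})$, the hypotheses of Proposition 5.1 and Corollary 5.2(b) hold.

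1. Take $\omega=(0.5,0.3,0.2)$, $k=1$ and $\alpha=0.1$. With the tuning of Perry et al., namely $c=1$, $\alpha_1=0.075$ and $\alpha_2=0.025$, the asymptotic half-width of $\mathrm{CI}^{\rm thin}$ is $8.04/\sqrt{np}$. Ours is $2.01/\sqrt{np}$.
2. With $c=p^{-1/4}\log p$, our asymptotic width is unchanged. That of $\mathrm{CI}^{\rm thin}$ grows by a factor of order $\sqrt p/\log^2p$.
3. If also $p\asymp n$, then $\rho$ differs by $o_P(\mathrm{se})$ from the PVE of the $k$th singular vectors of the *unthinned* matrix $X$.

## 6 Discussion

Conditioning on a singular pair erases only $n+p-2$ of the $np$ coordinates of $X^{(1)}$. Held-out data are indispensable for those coordinates, but for a well-separated component they are not needed elsewhere. This is why a vanishing amount of thinning gives finite-sample validity together with first-order efficiency.

Several questions remain. Our optimality results are asymptotic, and they exclude components in the noise bulk or selected by a near tie; for those we have only Theorem 3.2. We have not optimized $K$ and $\mathcal E$, or studied small samples numerically. The lower bounds use validity over all $\Theta$, so a known rank constraint could permit shorter intervals. Finally, $\sigma$ is still assumed known.

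## Appendix A: Theory and proofs

We use three standard facts.

- **Mirsky's inequality** (Mirsky, 1960). The ordered vector of singular values is a $1$-Lipschitz function of the matrix, from the Frobenius norm to the Euclidean norm.
- **Gaussian concentration** (Boucheron et al., 2013). Under a Gaussian law with covariance $\tau^2I$, a $1$-Lipschitz function is $\tau$-sub-Gaussian about its mean. The $M$-neighbourhood of a set of probability at least $1/2$ has probability at least $1-e^{-M^2/(2\tau^2)}$.
- **Normal approximation.** As $j\to\infty$, the standardized law $F_{j,\omega}$ tends to $N(0,1)$ in Kolmogorov distance, uniformly in $\omega$. This is the Berry–Esseen theorem for $j$ summands of equal noncentrality.

### A.1 Proofs of Section 2 results

**Proof of Proposition 2.1.** In singular value coordinates, Lebesgue measure on $\mathbb R^{n\times p}$ is proportional to
$$\prod_js_j^{n-p}\prod_{i<j}(s_i^2-s_j^2)\,ds\,dU\,dV,$$
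where $dU$ and $dV$ are uniform (Choi et al., 2017, Lemma 1). Given $(u,v)$, the other columns are uniform frames in $u^\perp$ and $v^\perp$ under this measure. Since $(n-1)-(p-1)=n-p$, these frames and the factors not involving $s_k$ make up Lebesgue measure in $Y$. The remaining factors, with the ordering and selection constraints, make up $w$.

Finally, $\|X^{(1)}-\Theta\|^2=(s-\delta)^2+a+\|Y-\Theta_N\|^2$, and $X^{(2)}$ is independent of $X^{(1)}$. The second description follows from the linear change of variables (2.1). ∎

**Proof of Proposition 2.2.** The preceding computation with $\tau=1$ shows that $\mathsf P_\Theta^{u,v}$ does not depend on $\Theta_T$. Letting $\|\Theta_T\|\to\infty$ therefore sends $\rho$ to $0$ without changing the law. Validity gives $\mathsf P_\Theta^{u,v}(\inf I\le\varepsilon)\ge1-\alpha$ for each $\varepsilon>0$. Now let $\varepsilon\downarrow0$. ∎

**Proof of Lemma 2.3.** (i) On the convex set where the ordering constraints hold, $\log\{s^{n-p}\prod_j|s^2-y_j^2|\}$ is a sum of logarithms of positive linear forms in $(s,y)$. It is therefore concave. Its derivative in $s$ is $G$, and its gradient in $y$ has norm $\|\Gamma\|$. The tangent plane bound and Mirsky's inequality give (i) on this set. Elsewhere, $\Lambda=-\infty$.

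(ii) By Mirsky's inequality and the definition of $D$, the indicator in $w(s+h,Y+\Delta)$ equals one. The other factor of $w$ is $|\det M|$, where
$$M=M(s,Y)=\begin{pmatrix}sI_{n-1}&-Y\\-Y^\top&sI_{p-1}\end{pmatrix}.$$
Indeed, the eigenvalues of $M$ are $s\pm y_j$, and $s$ with multiplicity $n-p$. Thus $\operatorname{tr}M^{-1}=G$ and $\|M^{-1}\|^2=H$. The number $g_0=1/\|M^{-1}\|_{\rm op}$ satisfies $g_0\ge g$ and $1/g_0\le\sqrt H$.

Put $F_1=M^{-1}M(0,\Delta)$ and $F=hM^{-1}+F_1$, so that the ratio of weights is $|\det(I+F)|$. We have
$$\operatorname{tr}F=hG+\langle\Gamma,\Delta\rangle,\quad\|F_1\|\le\sqrt2\|\Delta\|/g_0,\quad\|F\|\le\sqrt H\,\ell,\quad\|F\|_{\rm op}\le\ell/g\le\tfrac12.$$
It follows that
$$|\operatorname{tr}F^2-Hh^2|\le2|h|\sqrt H\|F_1\|+\|F_1\|^2\le\sqrt H\,\ell^2/g.$$
Also $|\operatorname{tr}F^j|\le\|F\|^2\|F\|_{\rm op}^{j-2}$, so $\sum_{j\ge3}|\operatorname{tr}F^j|/j\le H\ell^3/g$. The power series of $\log\det(I+F)$ now gives (ii).

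(iii) We have
$$\|\Gamma\|^2=\sum_j\Big(\frac1{s-y_j}-\frac1{s+y_j}\Big)^2=\sum_j\frac{4y_j^2}{(s^2-y_j^2)^2}.$$
Together with $|s^2-y_j^2|\ge gs$, this gives the first two bounds. The third follows from $2/|s^2-y_j^2|\le(s-y_j)^{-2}+(s+y_j)^{-2}$. ∎

**Proof of Theorem 2.4.** By Proposition 2.1, $\zeta_T(a)$ is standard normal and independent of $(X_0,E_0',X_N,E_N')$. Let $f$ be the density of $W=(X_0,\zeta_T(a),X_N,E_N')$. The maps (2.2), with $E_N'$ held fixed, form a one-parameter affine group with determinant $e^{d\lambda_Nt}$.

At least one of the first two coordinates is translated at nonzero speed. Let $\Pi$ be the hyperplane on which one such coordinate vanishes. The map $(W',t)\mapsto\Psi_tW'$ is a bijection from $\Pi\times\mathbb R$ onto the whole space, with Jacobian proportional to $e^{d\lambda_Nt}$. Write $W=\Psi_{t_0}W'$. Given $W'$, the variable $t_0$ has density proportional to $f(\Psi_tW')e^{d\lambda_Nt}$. Its conditional survival function, evaluated at $t_0$, is uniform and equals
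$$\int_0^\infty f(\Psi_tW)e^{d\lambda_Nt}dt\Big/\int_{\mathbb R}f(\Psi_tW)e^{d\lambda_Nt}dt.$$

It remains to identify this ratio with $Q_\Theta$. Write $f$ as an integral over the value $E_0'+x$ of the omitted coordinate. We have
$$\|X_N-\Theta_N+\epsilon(X_N+\Theta_N)\|^2=\|X_N-\Theta_N\|^2+2\epsilon(R^2-b)+\epsilon^2(R^2+3b+2\sqrt b\,\xi).$$
Absorb $hG=\lambda_0tG+cxG$ into the squares in $X_0$ and $E_0'$. This shows that $f(\Psi_tW)e^{d\lambda_Nt}$ equals $\int e^{q_\Theta(t,x)}dx$ times a factor free of $t$. ∎

### A.2 Proofs of the finite-sample results of Section 3

**Proof of Proposition 3.1.** Condition (3.1) fails with probability at most $\beta/2$.

Let $f$ now be the density of $W=(X_0,E_0',X_N,E_N')$. If a smooth map $\Psi$ is injective on $\{R\ge2\}$, then a change of variables gives
$$\mathbb E\big[\mathbb I\{R\ge2\}\,f(\Psi W)\,|\det\nabla\Psi(W)|/f(W)\big]\le1.$$
By Markov's inequality, the variable in brackets exceeds $12/\beta$ with probability at most $\beta/12$. We apply this to six maps. For $\iota=\pm1$, they are
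$$X_0\mapsto X_0+\iota,\qquad X_N\mapsto X_N+\iota\Theta_N/\sqrt b,\qquad X_N\mapsto(1+\iota/R)X_N.$$
The second pair is omitted if $b=0$. The third pair has Jacobian $(1+\iota/R)^{d-1}$.

Work on the event $\min(D,R)\ge2$, so that $g\ge4$. Both $\frac12+\frac H2+\mathcal E(1)$ and $\frac12+\sqrt{2H}+\mathcal E(\sqrt2)$ are then at most $2(1+H)$. Use Lemma 2.3, and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The three log-ratios are at least $-2(1+H)$ plus, respectively,
$$-\iota(X_0-G-\delta),\qquad-\iota\xi,\qquad-\frac\iota R\{\langle X_N-\Theta_N,X_N\rangle-(d-1)\}-\frac d{R^2}.$$
Also, $\langle X_N-\Theta_N,X_N\rangle=R^2-b-\sqrt b\,\xi$. Hence
$$\mathsf P_\Theta^{u,v}\big(\min(D,R)\ge2,\text{ and either }|\xi|>K\text{ or (3.2) fails}\big)\le\beta/2. \tag{A.1}$$

When $|\xi|\le K$, Lemma 2.3 with $\Delta=\epsilon(X_N+\Theta_N)$ gives $q^-\le q_\Theta\le q^+$. Therefore
$$1-P_-(\theta)\le Q_\Theta\le P_+(\theta). \tag{A.2}$$
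In that case (3.3) can fail only if $\min(Q_\Theta,1-Q_\Theta)<(\alpha-\beta)/2$. By Theorem 2.4, this has probability $\alpha-\beta$. The three error probabilities sum to $\alpha$. ∎

**Proof of Theorem 3.2.** Validity follows from Proposition 3.1. For the width, suppose that the true $\theta$ satisfies (3.1), and let $\theta'$ be any accepted candidate. Constants below depend only on $\beta$.

Chebyshev's inequality bounds the quantiles of the noncentral $\chi^2$ law. It gives $|\hat a-a'|\le C\sqrt{v_T(a')}$, and the same bound for $a$. Since $v_T(a')\le v_T(a)+4\kappa^2|a'-a|$ and $\kappa^2\le\sqrt{v_T(a)}$, we obtain
$$|a'-a|\le C\sqrt{v_T(a)}. \tag{A.3}$$
Similarly, $|b'-b|\le C(\kappa^2\sqrt d+\kappa\sqrt b)$ and $|\delta'^2-\delta^2|\le C(\kappa|\delta|+\kappa^2)$. The hypothesis on $S$ then gives $S'=\delta'^2+a'+b'\ge S/2$. Substitute these bounds into the identity
$$\rho(\theta')-\rho=\frac{(1-\rho)(\delta'^2-\delta^2)-\rho(a'+b'-a-b)}{S'}, \tag{A.4}$$
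and use $\delta^2=\rho S$ and $a+b=(1-\rho)S$. ∎

### A.3 Proof of Theorem 3.4

Assumption 3.3 is in force from here on. Unprimed quantities refer to the true $\theta$, so that $\Omega^2=\nu\lambda_0^2+v_T+v_N$. Call $\theta'$ *$C$-local* if
$$|\delta'-\delta|\le C,\qquad|a'-a|\le C\sqrt{v_T},\qquad|b'-b|\le C\sqrt{v_N}.$$
For such $\theta'$, conditions (ii) and (iii) give $\delta'/\delta\to1$ and $S'/S\to1$. Then (A.4) gives, uniformly,
$$\rho(\theta')-\rho=-\frac\rho S\big\{\lambda_0(\delta'-\delta)+(a'-a)+(b'-b)+o_P(\Omega)\big\}. \tag{A.5}$$

**Lemma A.1.** *The variables $X_0-G-\delta$, $\xi$ and $\eta$ are $O_P(1)$. Moreover,*
$$R^2-d-b=O_P(\sqrt{v_N}),\qquad\|Y\|=O_P(\sqrt{v_N}),\qquad\|\Gamma\|\sqrt b=o_P(\Omega).$$
*There is a $C=O_P(1)$ such that $(\hat\delta,\hat a,\hat b)$ and all accepted candidates are $C$-local.*

*Proof.* We first show that $R\to\infty$. Project two columns of $X^{(1)}$ onto an $(n-2)$-dimensional subspace orthogonal to their means. The result is a centred Gaussian matrix, so $\|Y\|\ge s_2\to\infty$ in probability. Given $X^{(1)}$, the variable $\kappa^2R^2$ is noncentral $\chi^2_d$ by (2.1). Hence $\sqrt d/\kappa=O_P(R)$. Since $c=\tau/\kappa$ and $np\le4d$,
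$$\|Y\|\le R+c\|E'\|=O_P(R).$$
Thus $R\to\infty$, and $\min(D,R)\ge2$ with probability tending to one.

The bound (A.1) holds for every $\beta$, and $K=O_P(1)$. So $X_0-G-\delta$ and $\xi$ are $O_P(1)$. So is $\eta=c(X_0-G-\delta)-c(X_0^{(2)}-\delta)$, because $c\kappa=\tau$.

For any $b'$ satisfying the second inequality in (3.2), its right side is $o_P(1)(R^2+d+b')$, uniformly in $b'$. Hence $R^2/(d+b')\to1$, and the right side is then $O_P(R)$. By (A.1), this applies to $b$ as well as to the accepted $b'$. We obtain the bounds on $R^2-d-b$ and $\|Y\|$. Together with (3.2) and (A.3), we also obtain the locality of accepted candidates. The locality of the estimates follows from $\hat a-a=O_P(\sqrt{v_T})$ and $|\langle\Gamma,X_N\rangle|\le\sqrt{2H}\,R$.

Finally,
$$s-\tau^2G-\delta=X_0-G-\delta+c\eta=O_P(1). \tag{A.6}$$
With $|G|\le sH$ and $s\ge g\to\infty$, this gives $|\delta|=O_P(s)$. Fix $\varepsilon\in(0,1)$. If $b\le\varepsilon d$, then $\|\Gamma\|\sqrt b/\Omega\le\sqrt{H\varepsilon}$. If $b>\varepsilon d$, then $\Omega\ge2b/|\delta|$ and Lemma 2.3(iii) give
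$$\frac{\|\Gamma\|\sqrt b}\Omega\le\frac{\|Y\|}{\sqrt b}\cdot\frac{|\delta|}s\cdot\frac1g=o_P(1).$$
Since $\varepsilon$ is arbitrary, $\|\Gamma\|\sqrt b=o_P(\Omega)$. ∎

**Lemma A.2.** *Let $T(\theta')=\{\lambda_0(\hat\delta-\delta')+\hat a-a'+\hat b-b'\}/\Omega$. For fixed $C$, uniformly over $C$-local candidates,*
$$P_\pm(\theta')=\Phi(\mp T(\theta'))+o_P(1).$$
*This remains true if $K$ is replaced by any nonnegative $O_P(1)$ variable.*

*Proof.* Rescaling $t$ does not change $P_\pm$, so we may replace $\lambda(\theta')$ by $\mu=\lambda(\theta')/\Omega$. Since $|\delta|\to\infty$ and $\kappa^2=o(\sqrt{v_T})$,
$$\mu_0=\lambda_0/\Omega+o_P(1),\qquad\mu_T=\sqrt{v_T}/\Omega+o_P(1),\qquad\mu_N=1/\Omega.$$
Consequently,
$$\nu\mu_0^2+\mu_T^2+v_N\mu_N^2=1+o_P(1). \tag{A.7}$$
The normal approximation gives $\zeta_T(a')=(\hat a-a')/\sqrt{v_T}+o_P(1)$. Subtract the constant $B_{\theta'}(0,0)$ from both envelopes. The last three terms of $B_{\theta'}$ equal
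$$-d(\epsilon-\mu_Nt)-\epsilon(R^2-d-b')-\tfrac12\epsilon^2(R^2+3b').$$
By Lemma A.1, $R^2-d-b'=O_P(\sqrt{v_N})$ and $R^2+3b'=d+4b+O_P(\sqrt{v_N})$.

*Bounded $(t,x)$.* Here $\epsilon=O(1/\Omega)$ and $|h|+\bar\Delta=O_P(1)$. Assumption 3.3(i) and Lemma A.1 show that $\mathrm{err}$ and $K\sqrt{b'}\epsilon^2$ are $o_P(1)$. Since $L\le\|\Gamma\|\bar\Delta$, the minimum in $q^+$ lies between $L$ and $L+\mathrm{err}$. Expanding $\epsilon$ to second order gives, uniformly on compact sets,
$$\begin{aligned}q^\pm={}&-t\{\mu_0(X_0-G-\delta')+\mu_T\zeta_T(a')+\mu_N(\hat b-b')\}-\eta x\\&-\tfrac12\{(\mu_0^2+\mu_T^2+v_N\mu_N^2)t^2+x^2+H(\mu_0t+cx)^2\}+o_P(1).\end{aligned}\tag{A.8}$$

*Tails.* Use the second entry of the minimum in $q^+$, and absorb the linear terms into the quadratic ones. Since $d+4b\ge v_N/2$, with probability tending to one we have, for all $(t,x)$,
$$q^-\le q^+\le O_P(1)-\tfrac14\{(\mu_0^2+\mu_T^2)t^2+x^2\}-d(\epsilon-\mu_Nt)-v_N\epsilon^2/8.$$
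The term $\epsilon-\mu_Nt$ is nonnegative. If $|\mu_Nt|\le1$, then $|\epsilon|\ge|\mu_Nt|/2$. By (A.7), the right side is then at most $O_P(1)-x^2/4-t^2/(64\nu)$. If $v_N\mu_N^2\le1/2$, then (A.7) gives this Gaussian bound for all $t$.

In the remaining case, $\Omega\le\sqrt{2v_N}$, and $|\epsilon|\ge1/2$ on the region $|\mu_Nt|>1$. The integral of $e^{q^+}$ over that region is at most
$$O_P(1)\,\Omega\,e^{-v_N/32}\int_{\mathbb R}\exp\{-(e^x-1-x)\}\,dx=o_P(1).$$

*Integration.* We may therefore replace $q^\pm$ in all the integrals by the quadratic in (A.8). Integrating out $x$ adds $(\eta+cH\mu_0t)^2/\{2(1+c^2H)\}$ to the exponent. By (A.7) and the definitions of $\hat\delta$ and $\nu$, the resulting function of $t$ is proportional to
$$\exp\big[-t\{T(\theta')+o_P(1)\}-t^2\{1+o_P(1)\}/2\big].$$
Its relative mass on $\pm t>0$ is $\Phi(\mp T(\theta'))+o_P(1)$. ∎

**Proof of Theorem 3.4.** Apply Lemma A.2 with $\max(K,|\xi|)$ in place of $K$. Then (A.2) gives
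$$Q_\Theta=\Phi(-T(\theta))+o_P(1). \tag{A.9}$$
The selection event has probability tending to one, so Theorem 2.4 shows that $T(\theta)$ is asymptotically $N(0,1)$.

Apply (A.5) to $\theta'$ and to $(\hat\delta,\hat a,\hat b)$. This gives $T(\theta')=\{\rho(\theta')-\hat\rho\}/\mathrm{se}+o_P(1)$, uniformly over local $\theta'$. Taking $\theta'=\theta$ proves the normal limit. By Lemmas A.1 and A.2 and (3.3), every accepted $\theta'$ has $|T(\theta')|\le z_{(\alpha-\beta)/2}+o_P(1)$. This proves the inclusion.

The limiting coverage therefore lies between $1-\alpha$ and $1-\alpha+\beta$. A diagonal argument in $\beta$ gives the last claim. ∎

### A.4 Proof of Theorem 3.5

We construct an exponential family through $\mathsf P_\Theta^{u,v}$ whose members are mixtures of the laws $\mathsf P_{\Theta'}^{u,v}$. We then show that it converges to the normal location family.

**Step 1: the corrections are asymptotically constant.** Let $f$ be a function of the singular values. Suppose that, for each fixed $M$, its oscillation on the ball of radius $M$ about $(s_1,\dots,s_p)$ is $o_P(1)$. Then $f-\operatorname{med}f=o_P(1)$. To see this, apply Gaussian concentration to the two sets of matrices $\{f\le\operatorname{med}f\}$ and $\{f\ge\operatorname{med}f\}$, and use Mirsky's inequality. We use this observation three times.

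First, $H$ changes by a factor $1+O(M/g)$ on such a ball. So $H=H_*+o_P(1)$, where $H_*=\operatorname{med}H$ is bounded. Define $\nu_*$ and $\Omega_*$ by (3.4) with $H_*$ in place of $H$. Then $\Omega/\Omega_*\to1$ in probability.

Second, $\partial_s(G+H_*s)=H_*-H$ and $\|\nabla_yG\|\le\sqrt H/g$. So $G+H_*s$ is a constant plus $o_P(1)$. As $\eta=O_P(1)$, we may replace $H$ by $H_*$ in $\hat\delta$. Substituting $s=X_0+cE_0'$ then gives
$$\hat\delta=X_0-\frac{G+cH_*E_0'}{1+c^2H_*}+o_P(1)=\nu_*X_0+\text{const}+o_P(1).$$

Third, consider $\langle\Gamma,Y\rangle=-\sum_j2y_j^2/(s^2-y_j^2)$. Its derivative in $s$ is $s\|\Gamma\|^2\le2\sqrt{2H}\,\|Y\|/g$, and its gradient in $y$ has norm at most $4\|Y\|/g^2$. Also $\|Y\|=\mathbb E\|Y\|+O_P(1)$, since $\|Y\|$ is $1$-Lipschitz in $X^{(1)}$. Taking $f=\langle\Gamma,Y\rangle/\mathbb E\|Y\|$ shows that $\langle\Gamma,Y\rangle$ is a constant plus $o_P(\sqrt{v_N})$. By (2.1) and Lemma A.1,
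$$\langle\Gamma,X_N\rangle-\langle\Gamma,Y\rangle/\tau^2=\langle\Gamma,X_N^{(2)}\rangle/\kappa^2=O_P(\|\Gamma\|\sqrt b+\|\Gamma\|)=o_P(\Omega).$$

Together these show that $T(\theta)=Z+o_P(1)$, where
$$Z=\{\nu_*\lambda_0X_0+\|X_T^{(2)}\|^2+R^2\}/\Omega_*-z_*(u,v)$$
for some function $z_*$.

**Step 2: fixing the singular vectors.** For each $V\in\{s,\|Y\|,\|E'\|\}$, Gaussian concentration gives
$$\mathbb E\exp\{(V-\mathbb EV)^2/C\}\le2, \tag{A.10}$$
with $C$ free of $n$. By (A.9), Step 1 and Lemma A.1, the following variables tend to zero in probability:
$$Q_\Theta-\Phi(-Z),\quad\Omega/\Omega_*-1,\quad1/\delta,\quad\xi/\Omega_*,\quad\mathbb I\{R^2>v_N\},\quad\mathbb I\{r<k\}. \tag{A.11}$$
For part (a), add $\mathbb I\{|I|>2z\,\mathrm{se}\}$ to this list.

Apply Markov's inequality to conditional expectations given $(u,v)$. For any $\varepsilon_0>0$, this gives sets $\mathcal U_n$ of pairs $(u,v)$, of probability at least $1-\varepsilon_0-o(1)$, with the following property. Along any nonrandom sequence $(u,v)\in\mathcal U_n$, and under $\mathsf P=\mathsf P_\Theta^{u,v}$:

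- the variables in (A.11) tend to zero in probability;
- the expectations in (A.10), with the same centring constants, are bounded;
- the constant $\mathbb E\|Y\|$ is $O(\sqrt{v_N})$.

Fix such a sequence, and write $\mathsf E$ for expectation under $\mathsf P$. By Theorem 2.4, $Z$ is asymptotically $N(0,1)$ under $\mathsf P$.

**Step 3: exponential moments.** We claim that $\limsup\mathsf Ee^{t|Z|}<\infty$ for each $t>0$.

Suppose that $V$ is uniformly sub-Gaussian about a constant $\bar V$, that $\varpi\to0$, and that $\varpi\bar V=O(1)$. Then
$$\varpi(V^2-\bar V^2)=2\varpi\bar V(V-\bar V)+\varpi(V-\bar V)^2$$
has asymptotically bounded exponential moments of every order. This applies with $V=\|X_T^{(2)}\|/\kappa$ and $\varpi=\kappa^2/\Omega_*$, because $\Omega_*^2\ge v_T$.

Next, (2.1) gives
$$R^2=\|Y\|^2/\tau^2+\|X_N^{(2)}\|^2/\kappa^2-\|E'\|^2+(E_0')^2+\|E_T'\|^2,$$
where $E_0'=(s-X_0^{(2)})/(\tau\kappa)$ and $E_T'=-X_T^{(2)}/(\tau\kappa)$. By Step 2 and the Gaussian law of $X^{(2)}$, each of the five terms is, up to sign, the square of a uniformly sub-Gaussian variable. The centres are $O(\sqrt{v_N})$; for the last two terms, note that both are at most $\|E'\|^2$. So the same observation applies to each term, with $\varpi=1/\Omega_*$.

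Finally, $X_0=s/\tau^2+X_0^{(2)}/\kappa^2$ is uniformly sub-Gaussian, and $\nu_*\lambda_0/\Omega_*$ is bounded. Hölder's inequality proves the claim for $Z$ minus a sequence of constants. That sequence is bounded, because $Z$ is tight.

For $t\ge0$, define $d\mathsf P_t\propto e^{tZ}d\mathsf P$. The claim gives $\mathsf Ee^{tZ}\to e^{t^2/2}$. Hence
$$d\mathsf P_t/d\mathsf P=\{1+o(1)\}e^{tZ-t^2/2}, \tag{A.12}$$
and $\mathsf P_t$ is contiguous to $\mathsf P$.

**Step 4: $\mathsf P_t$ is a mixture.** For $j\in\{T,N\}$, let $(O_j,\sigma_j^2,n_j)$ be $(X_T^{(2)},\kappa^2,m)$ and $(X_N,1,d)$, respectively. Then $v_j=2n_j\sigma_j^4+4\sigma_j^2\|\Theta_j\|^2$. Put $\chi_j=2t\sigma_j^2/\Omega_*$, which tends to zero. Consider the prior with independent blocks
$$\delta'=\delta+t\nu_*\lambda_0/\Omega_*,\qquad\Theta_j'\sim N\Big(\frac{\Theta_j}{1-\chi_j},\ \frac{\chi_j\sigma_j^2}{1-\chi_j}I\Big).$$
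Give $(\Theta',\text{data})$ the joint law proportional to this prior, times the product Gaussian density of Proposition 2.1 under $\Theta'$, times $w$. This law has three properties.

- Given $\Theta'$, the data have law $\mathsf P_{\Theta'}^{u,v}$. So $I$ covers $\rho(\theta')$ with probability at least $1-\alpha$.
- Up to constants, integrating out $\Theta_j'$ multiplies the density under $\Theta$ by $\exp(t\|O_j\|^2/\Omega_*)$. Shifting $\delta$ multiplies it by $\exp(t\nu_*\lambda_0X_0/\Omega_*)$. So the data have marginal law $\mathsf P_t$.
- The weight $w$ depends only on the data. So the posterior of $\Theta_j'$ is the usual Gaussian one, $N(\Theta_j+\chi_jO_j,\ \chi_j\sigma_j^2I)$.

By (A.11), the Gaussian law of $X_T^{(2)}$ under $\mathsf P$, and contiguity,
$$\chi_j\langle\Theta_j,O_j-\Theta_j\rangle=o_P(\sqrt{v_j}),\qquad\sigma_j^2\|O_j\|^2=O_P(v_j)$$
under $\mathsf P_t$. Thus the posterior variance of $\|\Theta_j'\|^2$ is $o_P(v_j)$, and its posterior mean is
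$$\|\Theta_j+\chi_jO_j\|^2+\chi_j\sigma_j^2n_j=\|\Theta_j\|^2+tv_j/\Omega_*+o_P(\sqrt{v_j}).$$
So $\theta'$ is local, and (A.5) gives $\{\rho-\rho(\theta')\}/\mathrm{se}\to t$ in probability. Let $J$ be the $\varepsilon$-neighbourhood of the rescaled interval $(\rho-I)/\mathrm{se}$. We have shown that
$$\liminf\mathsf P_t(t\in J)\ge1-\alpha\qquad\text{for all }t\ge0,\ \varepsilon>0. \tag{A.13}$$

**Step 5: conclusion.** (a) By contiguity, $|J|\le2(z+\varepsilon)$ with $\mathsf P_t$-probability tending to one. Integrate (A.13) over $t\in[0,M]$, and use Fatou's lemma, (A.12) and Step 3. With suprema taken over intervals $J'$ of length $2(z+\varepsilon)$,
$$\begin{aligned}(1-\alpha)M&\le\lim\mathsf E\sup_{J'}\int_{J'\cap[0,M]}e^{tZ-t^2/2}\,dt\\&=\int_{\mathbb R}\sup_{J'}\int_{J'\cap[0,M]}\phi(x-t)\,dt\,dx\\&\le M\{2\Phi(z+\varepsilon)-1\}+2\int_0^\infty\Phi(-x)\,dx.\end{aligned}$$
The last line treats $x\in[0,M]$ and $x\notin[0,M]$ separately. Divide by $M$, let $M\to\infty$, and then let $\varepsilon\to0$. This gives $z\ge z_{\alpha/2}$.

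(b) By (A.12), (A.13) and the Neyman–Pearson lemma, $\liminf\mathsf P(t\in J)\ge\Phi(z_\alpha-t)$. Since $\mathsf E|J|=\int\mathsf P(t\in J)\,dt$, Fatou's lemma gives
$$\liminf\mathsf E(|I|/\mathrm{se})+2\varepsilon\ge\int_0^\infty\Phi(z_\alpha-t)\,dt\ge z_\alpha.$$
This holds along every sequence in $\mathcal U_n$, and hence uniformly on $\mathcal U_n$. Average over $(u,v)$, and let $\varepsilon$ and $\varepsilon_0$ tend to zero. ∎

### A.5 Proofs of Section 4 and Section 5 results

**Proof of Proposition 4.1.** Moving the singular values by at most $D$ moves the vector of their squares by at most $2s_1D+D^2$. If $\gamma>0$, each score therefore changes by less than $\gamma/2$, and an outcome $r\ge k$ still wins. If $\gamma=0$, then $D=0$. ∎

**Proof of Proposition 5.1.** At a candidate $\delta'$, the numerator pivot of Perry et al. is the relative mass on $h>0$ of
$$\exp\{-h(s-\tau^2G-\delta')/\tau^2-h^2/(2\tau^2)+\Lambda(h,0)\}.$$
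By Lemma 2.3, $\Lambda(h,0)\le0$ everywhere, and $\Lambda(h,0)=-Hh^2/2+o_P(1)$ on compact sets. So, uniformly for $\delta'$ within a bounded distance of $s-\tau^2G$, the pivot equals
$$\Phi\Big(\frac{\delta'-s+\tau^2G}{\tau\sqrt{1+\tau^2H}}\Big)+o_P(1).$$
The pivot increases in $\delta'$. Their interval for $\delta$ therefore has endpoints $s-\tau^2G\pm z_{\alpha_1/2}\tau\sqrt{1+\tau^2H}+o_P(1)$. By (A.6), both endpoints are $\delta+O_P(1)$, so squaring multiplies the width by $\{2+o_P(1)\}|\delta|$.

By the normal approximation, their interval for $S$ has width $\{2z_{\alpha_2/2}+o_P(1)\}\sqrt{2np\kappa^4+4\kappa^2S}$, and its endpoints are $S\{1+o_P(1)\}$. Forming the two ratios gives the formula. ∎

**Proof of Corollary 5.2.** We have $\mathrm{se}_0=\rho\Omega_0/S$, where
$$\Omega_0^2=4(1-\rho)S/\rho+2np=\lambda_0^2+4(a+b)+2np.$$
Since $d+m=np-1$,
$$\Omega^2-\Omega_0^2=(\nu-1)\lambda_0^2+2m(\kappa^4-1)+4(\kappa^2-1)a-2.$$
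The first term is nonnegative and $o_P(\Omega_0^2)$. Because $X_T^{(1)}=0$, we have $a\le2\|X^{(1)}-\Theta\|_{\rm op}^2=O_P(n)$. As $c$ is bounded, the next two terms together lie between $2nc^{-4}$ and $O_P(nc^{-4})$. Part (a) follows from $\Omega_0^2\ge2np$, and part (b) from $\Omega_0^2=O_P(np)$. ∎

**Details for Example 5.3.** We have $\|X^{(1)}-\Theta\|_{\rm op}=O_P(\sqrt n)$. By Weyl's inequality, $g$ and $\delta$ are of order $\sqrt{np}$. Hence $H\le m/g^2=o_P(1)$ and $\rho\to\omega_k/\sum_j\omega_j$. The vector of squared singular values moves by $O_P(n\sqrt p)=o_P(np)$. So Proposition 4.1 gives a margin of order $\sqrt{np}$. This verifies the hypotheses, and items 1 and 2 follow by substitution.

For item 3, Wedin's theorem (Wedin, 1972) bounds the distance between the $k$th singular vectors of $X$ and $X^{(1)}$, up to a common sign, by a constant times $c\|E'\|_{\rm op}/g$. Call this bound $\varphi$, so that $\varphi=O_P(c/\sqrt p)$. The two values of $u^\top\Theta v$ then differ by
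$$O(\varphi\sqrt a+\varphi^2\|\Theta\|_{\rm op})=O_P(c\sqrt{n/p}).$$
The two PVEs therefore differ by $O_P(c/p)$. Since $\mathrm{se}$ is of order $(np)^{-1/2}$, this is $o_P(\mathrm{se})$ when $p\asymp n$ and $c\to0$. ∎
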